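\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\df}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Io}{I_{\mathrm{obs}}}
\newcommand{\Imi}{I_{\mathrm{mis}}}

\title{Convergence complexity of Albert and Chib's algorithm\\ under arbitrary priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albert and Chib's algorithm reduces Bayesian probit regression to normal regression whatever the prior, but existing bounds on how it scales require the prior to be normal or flat. We determine its worst-case behavior over all designs and all priors that confine the linear predictors to $[-b,b]$, for data drawn from the model. There is a phase transition at $b_0\approx0.809$. If $b<b_0$, the worst expected log relaxation time is of order $\min(n,p)$, so the chain is stable in~$n$ however irregular the prior is. If $b>b_0$, it is of order~$n$, even when $p=1$. This is a case of a general rule: a data augmentation algorithm for regression is stable under all priors if its fraction of missing information, measured globally, is below one half, and is not if the fraction is above one half. The main tool is a drift condition for relative entropy. The same tool handles probit variable selection with a spike-and-slab prior, with no restriction on the range. Under design and signal strength conditions, the convergence rate per sweep is bounded away from~1 as $n$, $p$ and the number of active covariates all grow, with~$p$ as large as $e^{cn}$, and $O(\log n)$ sweeps suffice from the empty model.
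\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo algorithm is useful for large problems only if the number of iterations it needs grows slowly with the sample size,~$n$, and the number of covariates,~$p$. The study of this growth is known as convergence complexity analysis \citep{rs15}. Its standard test case is the data augmentation (DA) algorithm of \citet{ac93} for probit regression.

Let $Y_1,\dots,Y_n$ be independent with $Y_i\sim\mbox{Bernoulli}(\Phi(f_i))$, and let the vector $f\in\R^n$ have prior distribution~$\omega$ and posterior distribution~$\Pi$. In a linear model, $f=X\beta$ for an $n\times p$ design matrix~$X$ with rows $X_i^T$. The Albert and Chib (A\&C) chain moves from $f$ to $f'$ as follows.
\begin{enumerate}
\item Independently for each $i$, draw $Z_i$ from $\mbox{N}(f_i,1)$, conditioned to be positive if $Y_i=1$ and negative if $Y_i=0$.
\item Draw $f'$ from the distribution proportional to $\exp(-\|Z-f'\|^2/2)\,\omega(\df f')$.
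\end{enumerate}
The second step is a posterior draw in a normal regression with the same prior. This explains much of the algorithm's popularity, since it carries methods built for continuous responses (variable selection, change points, trees) over to binary ones. We measure convergence by the $L^2$-geometric convergence rate~$\rho_{**}$, which is the norm of the Markov operator on the mean-zero functions in $L^2(\Pi)$. The relaxation time is $1/(1-\rho_{**})$, and a sequence of chains is \emph{stable} if the relaxation times are bounded in probability.

For the linear model with a normal or flat prior, \citet{qh19} proved stability as $n\to\infty$ with~$p$ fixed, and, under a shrinkage condition, as $p\to\infty$ with~$n$ fixed. They used drift and minorization with centered drift functions, and in the first regime their bound on the relaxation time is exponential in~$p$. Results with both $n$ and $p$ large were obtained by \citet{qh22}, \citet{lz24} and \citet{az25}. The last of these bounds the mixing time, up to a logarithm, by $2+\lambda_{\max}(XQ^{-1}X^T)$, where~$Q$ is the precision of the normal prior. \citet{crz26} showed that the probit likelihood is itself strongly log-concave for Gaussian designs with $p/n$ small. All of these results concern log-concave probit posteriors. Without log-concavity, a Bernstein--von Mises theorem can give mixing from a warm start in a regular model \citep{az24}, but this says nothing about irregular priors, or about traps that lie outside the bulk of the posterior.

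\citet{qh19} observe that their large-$n$ bound does not involve the prior precision, because the data eventually dominate the prior. We ask whether the prior is really irrelevant. Is the A\&C chain stable for \emph{every} prior, including discrete, singular and multimodal ones?

The answer depends on the range of the linear predictors. Let $\mathcal R(n,p)$ be the supremum of $\E\log\{1/(1-\rho_{**})\}$ over all $n\times p$ designs and all priors with $X\beta\in[-b,b]^n$, where~$\beta$ is drawn from the prior and~$Y$ from the model. Let $b_0\approx0.809$ be the solution in $(0,1)$ of $2\phi(b)^2=\Phi(b)\Phi(-b)$. We prove (Theorem~\ref{thm:half}) that, with constants depending only on~$b$,
\begin{equation}\label{eq:headline}
\mathcal R(n,p)\asymp\begin{cases}\min(n,p)&\text{if }0<b<b_0,\\ n&\text{if }b>b_0.\end{cases}
\end{equation}
So, if the success probabilities stay between about $0.21$ and $0.79$, then no prior can make the chain deteriorate with~$n$. On any wider symmetric range, a prior on a single intercept can make it exponentially slow. The first line of~\eqref{eq:headline} also shows that exponential dependence on~$p$, often regarded as a defect of drift and minorization, is the truth for this class of chains.

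The number $b_0$ is the point at which half of the information in~$Z$ is missing from~$Y$, and we prove the corresponding rule for general DA schemes. For the P\'olya-Gamma sampler \citep{psw13}, the critical range of success probabilities is about $0.10$ to $0.90$. For regression with Student's~$t$ errors, the threshold on every bounded range is one degree of freedom. The positive half of the rule (Theorem~\ref{thm:main}) needs no linear structure and holds for each fixed true~$f$. Under the usual entropy and prior mass conditions of Bayesian nonparametrics, it shows that the chain reaches the posterior contraction rate in $O(\log n)$ iterations from any starting point.

Above the threshold, some structure in the prior is necessary. We treat the spike-and-slab prior, with both $n$ and $p$ large (Theorem~\ref{thm:sparse}). For Gaussian designs, bounded signal strength, a sufficiently sparse prior, and nonzero coefficients of order at least $\sqrt{\log p/n}$, the chain is stable, and the number of active covariates may be of order $n/\log p$. The result covers the version that updates one coefficient at a time, which then approximates the posterior in $O(np\log n)$ operations. This is within a logarithm of the cost of reading~$X$. The closest earlier results are for normal linear regression, under different design conditions. \citet{ywj16} bound the mixing time of a random walk on models of size at most~$k$ by $O(pk^2n\log p)$ steps, and \citet{zyvrr22} need $O(n)$ steps of an informed sampler. \citet{kstz26} need no signal strength condition, but use a purpose-built algorithm and a sample size superlinear in the sparsity.

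Both parts rest on one variational inequality, Lemma~\ref{lem:compare}. It is a sampling counterpart of the free energy view of the EM algorithm \citep{nh98}, and close relatives appear in work on the proximal sampler \citep{ccsw22} and on Harnack inequalities \citep{alc23}. The fraction of missing information goes back to \citet{dlr77}. For EM on a convex parameter set, \citet{bwy17} obtain local convergence when a related quantity is below one. The loss of a factor of two on passing to nonconvex sets is familiar for projected gradient descent \citep{ors18,lb20}, and the threshold of one half has the same origin.

Our results have limits. Those for arbitrary priors assume a bounded range and an exact second step, so they complement rather than contain the results for normal priors. The case in which exactly half of the information is missing is left open, and constants are not optimized.

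Section~\ref{sec:drift} introduces entropic drift conditions. Section~\ref{sec:schemes} defines the fraction of missing information and the effective dimension of a prior. Section~\ref{sec:part1} treats arbitrary priors, and Section~\ref{sec:part2} treats spike-and-slab priors. Standard facts and the more technical proofs are in the Appendix.

\section{Entropic Drift Conditions}\label{sec:drift}

Let $\Pi$ be a probability measure on a standard Borel space, and for each point~$x$ let $q_x$ be the density of a latent variable~$Z$. Let~$T$ be a measurable function of~$x$. Consider the Markov transition function (Mtf)~$K$ that draws $Z\sim q_x$ and then draws the new state from the conditional distribution of~$x$ given $(T(x),Z)$ under the joint law $\Pi(\df x)q_x(z)\,\df z$. When~$T$ is constant, $K$ is a \emph{DA kernel}. Other choices of~$T$ describe partial updates. In each case $K$ is reversible with respect to~$\Pi$, and its operator is non-negative definite. We write $\mu g=\int g\,\df\mu$ and
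\[
H(\mu)=\KL(\mu\,\|\,\Pi),\qquad \kappa(x,x')=\KL(q_x\,\|\,q_{x'}).
\]

The following lemma says that one step of the chain does as well as any move we can devise, provided that we pay for the move at the price~$\kappa$.

\begin{lemma}\label{lem:compare}
Let $(x,x')$ be a random pair with marginals $\mu$ and $\nu$ such that $T(x)=T(x')$. Then
\[
H(\mu K)\le H(\nu)+\E\,\kappa(x,x').
\]
\end{lemma}

\begin{proof}
Given $(x,x')$, draw $Z\sim q_x$. By the chain rule and the convexity of relative entropy, the divergence of the law of $(x',Z)$ from $\Pi(\df x')q_{x'}(z)\,\df z$ is at most $H(\nu)+\E\kappa(x,x')$. Apply to both laws the second step of the algorithm, which uses only $(T(x'),Z)=(T(x),Z)$. The first becomes $\mu K$, the second becomes~$\Pi$, and the divergence cannot increase.
\end{proof}

We say that an Mtf~$K$ satisfies an \emph{entropic drift condition} with constants $\lambda\in[0,1)$ and $L\ge0$ if
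\begin{equation}\label{eq:drift}
H(\mu K)\le\lambda H(\mu)+L\quad\text{for all probability measures }\mu.
\end{equation}
The functional~$H$ is centered automatically, since it is minimized at~$\Pi$. The next result converts~\eqref{eq:drift} into a bound on the rate. In part~(b), condition~\eqref{eq:overlap} takes the place of minorization.

\begin{proposition}\label{prop:gap}
Let $K$ be reversible and non-negative definite, and suppose that~\eqref{eq:drift} holds.
\begin{enumerate}
\item[(a)] If $L\le(1-\lambda)/6$, then $\rho_{**}\le\rho$ for some $\rho<1$ that depends only on~$\lambda$.
\item[(b)] If $K$ is a DA kernel and there are $L',M\ge0$ such that, for all $\mu$ and~$\nu$,
\begin{equation}\label{eq:overlap}
\iint\kappa(x,x')\,\mu(\df x)\,\nu(\df x')\le L'+M\{H(\mu)+H(\nu)\},
\end{equation}
then $\log\{1/(1-\rho_{**})\}\le C(1+L+L')$, where $C$ depends only on $\lambda$ and~$M$.
\end{enumerate}
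\end{proposition}

\begin{proof}
Take a set $A$ with $a=\Pi(A)\in(0,1/2]$. Let $\Pi_A=\Pi(\cdot\,|A)$ and $\varphi=\Pi_AK(A^c)$. By Cheeger's inequality~\eqref{eq:cheeger}, it suffices to bound~$\varphi$ from below, and we may assume that $\varphi\le(1-\lambda)/2$. We have $H(\Pi_A)=\log(1/a)$. Restricting to the partition $\{A,A^c\}$ gives $H(\Pi_AK)\ge(1-\varphi)\log(1/a)-h_2(\varphi)$, where $h_2\le\log2$ is the binary entropy function. Hence, by~\eqref{eq:drift},
\begin{equation}\label{eq:small}
\tfrac12(1-\lambda)\log(1/a)\le L+h_2(\varphi).
\end{equation}
In case (a), since $a\le1/2$, this gives $h_2(\varphi)\ge(1-\lambda)/6$, which bounds~$\varphi$ from below.

In case (b), let $q_A=\int q_x\,\Pi_A(\df x)$, and define $q_{A^c}$ likewise. By~\eqref{eq:bh}, convexity and~\eqref{eq:overlap},
\begin{equation}\label{eq:escape}
\varphi=(1-a)\int\frac{q_A\,q_{A^c}}{aq_A+(1-a)q_{A^c}}\ge\frac12\int q_A\wedge q_{A^c}\ge\frac14\exp\{-L'-M\log(2/a)\}.
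\end{equation}
Now use~\eqref{eq:small} to bound $\log(1/a)$.
\end{proof}

\section{Augmentation Schemes and Priors}\label{sec:schemes}

\subsection{Basics}

Fix a compact interval~$J$ of positive length. An \emph{augmentation scheme} consists of response densities $p_u(y)$ and latent densities $q_u(z|y)$, indexed by $u\in J$. Given a prior~$\omega$ on $J^n$ and responses $Y_1,\dots,Y_n$, let $\Pi(\df f)\propto\prod_ip_{f_i}(Y_i)\,\omega(\df f)$, and let~$K$ be the DA kernel with $q_f(z)=\prod_iq_{f_i}(z_i|Y_i)$. When $f=X\beta$, the chains for $f$ and $\beta$ have the same rate, since they share the same $Z$-chain.

Put $\ell_y(u)=-\log p_u(y)$ and $\kappa_y(u,v)=\KL(q_u(\cdot|y)\,\|\,q_v(\cdot|y))$, so that $\kappa(f,f')=\sum_i\kappa_{Y_i}(f_i,f_i')$. With $Y\sim p_a$, define the observed and the missing information by
\[
\Io(a,u)=\E\{\ell_Y(u)-\ell_Y(a)\},\qquad \Imi(a,u)=\E\,\kappa_Y(u,a).
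\]
Throughout Sections~\ref{sec:schemes} and~\ref{sec:part1}, we assume that there are positive constants $c_0$ and $C_0$ such that, for all~$y$ and all $u,v\in J$:
\begin{enumerate}
\item[(A1)] $|\ell_y(u)-\ell_y(v)|\le C_0|u-v|$, and $c_0(u-v)^2\le\Io(u,v)\le C_0(u-v)^2$;
\item[(A2)] $\kappa_y$ is continuously differentiable, and both of its partial derivatives at $(u,v)$ are at most $C_0|u-v|$ in absolute value.
\end{enumerate}
These conditions concern a single observation and do not involve the prior.

\subsection{The fraction of missing information}

Define
\[
F=\sup_{a,u\in J,\ a\ne u}\frac{\Imi(a,u)}{\Imi(a,u)+\Io(a,u)}.
\]
For a smooth scheme, the ratio tends to the classical fraction of missing information as $u\to a$. To see why one half matters, suppose that the truth is~$a$ and the chain is at~$u$. On average, each response contributes $\Io(a,u)$ to the log-likelihood ratio in favor of~$a$, while each imputed variable contributes $\Imi(a,u)$ in favor of~$u$. If $F<1/2$, the responses always prevail.

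For the A\&C scheme, the mean of $Z$ given $(u,y)$ is $u-\ell_y'(u)$, and therefore
\begin{equation}\label{eq:ackappa}
\kappa_y(u,v)=\tfrac12(v-u)^2-\{\ell_y(v)-\ell_y(u)-\ell_y'(u)(v-u)\}\le\tfrac12(v-u)^2\quad\text{for all }u,v\in\R.
\end{equation}
The following result is proven in Subsection~\ref{app:schemes}.

\begin{proposition}\label{prop:schemes}
The following schemes satisfy (A1) and (A2) on every~$J$.
\begin{enumerate}
\item[(a)] For the A\&C scheme on $[-b,b]$, $F<1/2$ if $b<b_0$, and $F>1/2$ if $b>b_0$.
\item[(b)] For the P\'olya-Gamma scheme for logistic regression, the same holds with $b_0$ replaced by the positive root of $\sinh b=2b$, which is about $2.177$.
\item[(c)] For Student's $t$ errors with $\alpha$ degrees of freedom and unit scale, augmented by their latent precisions, $F<1/2$ on every~$J$ if $\alpha>1$, and $F>1/2$ on every~$J$ if $\alpha<1$.
\end{enumerate}
\end{proposition}

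\begin{remark}
For the A\&C scheme, $\int q_f^2/q_{f'}$ is bounded over $f,f'\in J^n$, so each $K(f,\cdot)$ has a square-integrable density with respect to~$\Pi$. It follows that $\rho_{**}$ coincides with the total variation rate~$\rho_*$ of \citet{qh19}; see \citet{rt01}.
\end{remark}

\subsection{The effective dimension of a prior}

Fix $f^*\in J^n$ and write $\Delta=f-f^*$. For $t\ge1$, let
\[
z_t=\int e^{-\|\Delta\|^2/t}\,\omega(\df f),\qquad\omega_t(\df f)=z_t^{-1}e^{-\|\Delta\|^2/t}\,\omega(\df f).
\]
With $\xi\sim\mbox{N}(0,I_n)$, define the \emph{effective dimension} of~$\omega$ at~$f^*$ by
\begin{equation}\label{eq:dim}
d_t(\omega,f^*)=\E\log\omega_t\big(e^{t\xi^T\Delta}\big)+\log(z_t/z_1).
\end{equation}
Both terms are non-negative. The first measures the ability of the prior to fit noise, and the second measures how thin the prior is near~$f^*$. Let $B(s)$ be the closed ball of radius~$s$ about~$f^*$. The next result is proven in Subsection~\ref{app:dim}.

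\begin{proposition}\label{prop:dim}
For each $t\ge2$ there is a constant $C_t$ such that the following hold for all $n$ and all $r,D\ge1$.
\begin{enumerate}
\item[(a)] If $\omega$ is supported on a subspace of dimension~$r$, then $\int d_t(\omega,f^*)\,\omega(\df f^*)\le C_tr$.
\item[(b)] If that subspace contains $f^*$, and $\omega(B(2s))\le2^D\omega(B(s))$ for all $s\ge\sqrt D$, then $d_t(\omega,f^*)\le C_t(r+D)$.
\item[(c)] If $\omega(B(\sqrt D))\ge e^{-D}$, and the support of~$\omega$ has a countable partition into Borel sets~$A_j$ of diameter at most $\sqrt D$ with $\sum_j\omega(A_j)^{1/(2t^3)}\le e^D$, then $d_t(\omega,f^*)\le C_tD$.
\end{enumerate}
\end{proposition}

The summability condition in~(c) holds if there are at most $e^D$ sets. With $D=n\epsilon_n^2$, the hypotheses of~(c) are the familiar kind of prior mass and entropy conditions for posterior contraction at rate~$\epsilon_n$ \citep{gv07,wlp07}.

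\section{Results Part I: Arbitrary Priors}\label{sec:part1}

In this section, $c$ and $C$ denote positive constants that depend only on the scheme and on~$J$, and may change from line to line.

\subsection{Drift when less than half of the information is missing}

\begin{theorem}\label{thm:main}
Suppose that $F<1/2$. There are constants $\lambda\in(0,1)$, $t\ge2$ and~$C$, depending only on the scheme and on~$J$, with the following property. Let $\omega$ be any prior on~$J^n$, let $f^*\in J^n$, and let $Y_i\sim p_{f_i^*}$ independently. Then there is a random variable $L=L(Y)$ with $\E L\le C\{1+d_t(\omega,f^*)\}$ such that:
\begin{enumerate}
\item[(a)] the entropic drift condition~\eqref{eq:drift} holds;
\item[(b)] $\rho_{**}\le1-e^{-L}$;
\item[(c)] for every $f_0\in J^n$ and $m\ge1$,
\[
H(K^m(f_0,\cdot))+\int\|f-f^*\|^2\,K^m(f_0,\df f)\le Cn\lambda^m+L.
\]
\end{enumerate}
\end{theorem}

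\begin{proof}
Put $\gamma=F/(1-F)<1$, so that $\Imi\le\gamma\Io$. Let $\delta=(1-\gamma)/4$ and $\lambda=(\gamma+\delta)/(1-\delta)<1$. Define $V(f)=\sum_i\Io(f_i^*,f_i)$ and the centered processes
\[
N_1(f)=V(f)-\sum_i\{\ell_{Y_i}(f_i)-\ell_{Y_i}(f_i^*)\},\qquad N_2(f)=\kappa(f,f^*)-\sum_i\Imi(f_i^*,f_i).
\]
Let $d=d_t(\omega,f^*)$, $W_j=\log\omega_t(e^{N_j/\delta})$, and
\[
R=1+d+W_1^++W_2^++|\omega_1N_1|.
\]
Lemma~\ref{lem:noise} in the Appendix shows that $\E R\le C(1+d)$ once $t$ exceeds a constant. Fix such a~$t$, with $t\ge2$ and $t\ge1/(\delta c_0)$. By~\eqref{eq:dv}, for every~$\mu$,
\begin{equation}\label{eq:noise}
\mu N_j\le\delta\,\KL(\mu\,\|\,\omega_t)+R,\qquad j=1,2.
\end{equation}
Also, directly from the definitions,
\begin{equation}\label{eq:omega1}
\KL(\omega_1\,\|\,\omega_t)+(1-1/t)\,\omega_1\|\Delta\|^2=\log(z_t/z_1)\le d.
\end{equation}

We first compare $H$ with $\mathcal E(\mu)=\KL(\mu\,\|\,\omega_t)+\mu V$. The density of $\Pi$ with respect to $\omega_t$ is proportional to $\exp(-V+N_1+\|\Delta\|^2/t)$. Hence $H(\mu)=\mathcal F(\mu)-\mathcal F(\Pi)$, where
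\[
\mathcal F(\mu)=\mathcal E(\mu)-\mu N_1-\mu\|\Delta\|^2/t.
\]
Since $\|\Delta\|^2/t\le\delta V$, \eqref{eq:noise} gives $\mathcal F(\mu)\ge(1-\delta)\mathcal E(\mu)-R$. In particular, $\mathcal F(\Pi)\ge-R$. On the other hand, $\mathcal F(\Pi)\le\mathcal F(\omega_1)\le CR$ by~\eqref{eq:omega1} and (A1). Therefore
\begin{equation}\label{eq:energy}
H(\omega_1)\le CR\qquad\text{and}\qquad(1-\delta)\,\mathcal E(\mu)\le H(\mu)+CR.
\end{equation}

Next, consider the move that discards the current state and draws a new one from~$\omega_1$. By (A2) and (A1),
\begin{align*}
\kappa(f,f')&\le\kappa(f,f^*)+C_0\|f'-f^*\|\big(\|f-f^*\|+\|f'-f^*\|\big)\\
&\le(\gamma+\delta)V(f)+N_2(f)+C\|f'-f^*\|^2.
\end{align*}
Integrate with respect to $\mu(\df f)\,\omega_1(\df f')$, and use \eqref{eq:noise} and~\eqref{eq:omega1}. The price of the move is at most $(\gamma+\delta)\mathcal E(\mu)+CR$. Lemma~\ref{lem:compare} and~\eqref{eq:energy} now give
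\[
H(\mu K)\le H(\omega_1)+(\gamma+\delta)\mathcal E(\mu)+CR\le\lambda H(\mu)+CR.
\]

By \eqref{eq:energy} and (A1), we also have
\begin{equation}\label{eq:transport}
\mu\|\Delta\|^2\le C\{H(\mu)+R\}.
\end{equation}
Since $\kappa(f,f')\le C_0\|f-f'\|^2/2$, this implies~\eqref{eq:overlap} with $L'=CR$ and $M=C$. Proposition~\ref{prop:gap}(b) yields $\log\{1/(1-\rho_{**})\}\le CR$. Finally, $\kappa\le Cn$ on $J^n\times J^n$, so Lemma~\ref{lem:compare} with $\nu=\Pi$ gives $H(K(f_0,\cdot))\le Cn$. Iterating the drift inequality and applying~\eqref{eq:transport} bounds the left side of~(c) by $Cn\lambda^m+CR$. All three claims hold with~$L$ a large multiple of~$R$.
\end{proof}

\begin{remark}
Under the conditions of Proposition~\ref{prop:dim}(c) with $D=n\epsilon_n^2\ge1$, the $m$th iterate satisfies $n^{-1}\E\|f^{(m)}-f^*\|^2\le C\epsilon_n^2$ for all $m\ge1+C\log n$. The starting point is arbitrary and may depend on the data, and $f^*$ need not lie in the support of the prior. Under the conditions of Proposition~\ref{prop:dim}(b) with $r$ and $D$ bounded, the chain is stable at that particular~$f^*$.
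\end{remark}

\subsection{The threshold at one half}

For a general scheme, define $\mathcal R(n,p)$ as in the Introduction, with $[-b,b]$ replaced by~$J$. Together with Proposition~\ref{prop:schemes}(a), the following theorem gives~\eqref{eq:headline}.

\begin{theorem}\label{thm:half}
For all $n,p\ge1$:
\begin{enumerate}
\item[(a)] if $F<1/2$, then $\mathcal R(n,p)\le C\min(n,p)$;
\item[(b)] if $F>1/2$, then $cn-1\le\mathcal R(n,p)\le Cn$;
\item[(c)] for the A\&C scheme on any interval $[-b,b]$, $\mathcal R(n,p)\ge c\min(n,p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:dim}(a), since the column space of~$X$ has dimension at most $\min(n,p)$.

For the upper bound in~(b), recall that $\kappa\le Cn$. By Lemma~\ref{lem:compare} with $\nu=\Pi$, Proposition~\ref{prop:gap}(b) applies with $\lambda=M=0$ and $L=L'=Cn$.

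For the lower bound, choose $a,u\in J$ with $\Imi(a,u)>\Io(a,u)$. Consider the intercept-only model, padded with zero columns if $p>1$, with prior mass $1/2$ at each of $a$ and~$u$. Suppose that the truth is~$a$. The chain has two states, so $1-\rho_{**}=K(a,u)+K(u,a)$. The second step selects~$u$ with probability $1/(1+e^{-\Gamma})$, where
\[
\Gamma=\sum_i\Gamma_i,\qquad\Gamma_i=\log\frac{p_u(Y_i)\,q_u(Z_i|Y_i)}{p_a(Y_i)\,q_a(Z_i|Y_i)}.
\]
From state~$a$, the pairs $(Y_i,Z_i)$ are iid from the complete-data model at~$a$. Thus $\E K(a,u)\le(\E e^{\Gamma_1/2})^n$, and $\E e^{\Gamma_1/2}<1$ because it is the Hellinger affinity of two distinct laws. From state~$u$, the $\Gamma_i$ are iid with mean $\Imi(a,u)-\Io(a,u)>0$. By (A1), $\E e^{-s\Gamma_1}$ is finite for $s\in[0,1]$, so it is less than~1 for some $s\in(0,1)$, and $\E K(u,a)\le(\E e^{-s\Gamma_1})^n$. Hence $\E(1-\rho_{**})\le2e^{-cn}$. The claim follows from Jensen's inequality, since the truth is~$a$ with prior probability~$1/2$.

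For (c), let $r=\min(n,p)$. Let $\omega$ put mass $1/2$ at the origin and spread the rest uniformly over $\{-b,b\}^r\times\{0\}^{n-r}$. Under both components $Y$ is uniform on $\{0,1\}^n$, so $A=\{0\}$ has posterior probability $1/2$ for every~$Y$. The densities $q_A$ and $q_{A^c}$ are both products. For $i\le r$, their $i$th factors are $2\phi(z)$ and $\phi(z-b)+\phi(z+b)$ on the half-line determined by~$Y_i$, and the other factors agree. By~\eqref{eq:cheeger} and the equality in~\eqref{eq:escape},
\[
1-\rho_{**}\le\int\frac{2q_Aq_{A^c}}{q_A+q_{A^c}}\le\int\sqrt{q_Aq_{A^c}}=e^{-cr}.\qedhere
\]
\end{proof}

\section{Results Part II: Spike-and-Slab Priors}\label{sec:part2}

We return to the linear probit model and drop the restriction on the range. Let the coefficients be a priori iid from $(1-w)\delta_0+w\,\mbox{N}(0,\sigma^2)$, conditioned on at most~$k$ of them being nonzero. Put $\theta=\sqrt n\,\beta$ and
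\[
U(\theta)=\sum_i\ell_{Y_i}\big(X_i^T\theta/\sqrt n\big)+\frac{\|\theta\|^2}{2n\sigma^2},\qquad\Lambda=\log\Big(\frac{1-w}{w}\sqrt{2\pi n\sigma^2}\Big).
\]
The \emph{model} $S$ is the set of vectors whose support is~$S$. On each model with $|S|\le k$, the posterior has Lebesgue density $e^{-\Lambda|S|-U(\theta)}$, up to a factor common to all models.

Fix any partition of $\{1,\dots,p\}$ into blocks $B_1,\dots,B_N$. Let $K_j$ be the Mtf that draws~$Z$ as in the A\&C algorithm, and then draws $\theta_{B_j}$ given $Z$ and the other coefficients. Let $P=N^{-1}\sum_jK_j$, and call $P^N$ a \emph{sweep}. For $N=1$, this is the A\&C chain. For $N=p$, each update draws one coefficient from a mixture of a point mass and a normal distribution. If $X\beta$ is stored, an update costs $O(n)$ operations and univariate draws, including those for~$Z$, so a sweep costs $O(np)$.

\subsection{Fixed $n$ and $p$}

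Let $\R^S$ be the space of vectors that vanish off~$S$. Let $\Pi_S$ be the distribution on $\R^S$ with density $e^{-U}/\zeta_S$, where $\Pi_\emptyset=\delta_0$ and $\zeta_\emptyset=e^{-U(0)}$. Fix a set $S_*$ with $|S_*|\le k/2$, write $\Pi_*=\Pi_{S_*}$, and let $\bar\theta$ be the mean of~$\Pi_*$. Assume that $p\ge3$, and consider the following conditions, in which $0<c_1\le1\le C_1$ and $A\ge1$.
\begin{enumerate}
\item[(B1)] Whenever $|S|\le2k$, $X_S^TX_S/n\le C_1I$, and the restriction of~$U$ to $\R^S$ has Hessian between $c_1I$ and $C_1I$.
\item[(B2)] $\log p\le\Lambda/A$, and $\Pi_*\{(\partial_jU)^2\}\le\Lambda/A$ for all $j\notin S_*$.
\item[(B3)] $\bar\theta_j^2\ge A\Lambda$ for all $j\in S_*$, and $\|\bar\theta\|^2\le k\Lambda/A$.
\end{enumerate}
The first is a restricted eigenvalue condition. The others say that the penalty~$\Lambda$ lies above the noise and below the signals, and that $k$ is not too small.

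\begin{proposition}\label{prop:sparse}
There are positive constants $A$, $c$, $C$ and $\rho<1$, depending only on $c_1$ and~$C_1$, such that, under (B1)--(B3) and for every partition, $P^N$ satisfies~\eqref{eq:drift} with $\lambda=e^{-c}$ and $L=e^{-c\Lambda}$. Moreover, $\rho_{**}(P^N)\le\rho$ and $H(\delta_0)\le C(1+\|\bar\theta\|^2)$.
\end{proposition}

\begin{proof}
In this proof, $c$ and $C$ depend only on $c_1$ and $C_1$, and not on~$A$. Put $\Lambda_0=\Lambda/A\ge1$. For $\mu$ with $H(\mu)<\infty$, let $G_j(\mu)=H(\mu)-H(\mu K_j)\ge0$ and $G(\mu)=\sum_jG_j(\mu)$. We bound~$G$ from below by applying Lemma~\ref{lem:compare} to three kinds of move. By~\eqref{eq:ackappa} and (B1), the price of each move is at most $C_1\E\|\theta-\theta'\|^2/2$.

Suppose first that $\mu$ is concentrated on a single model~$S$. Let
\[
D=S\setminus S_*,\quad M=S_*\setminus S,\quad T=S\cup S_*,\quad h=\KL(\mu\,\|\,\Pi_S),\quad a=\|\bar\theta_M\|^2.
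\]
By (B3), $a\ge A\Lambda|M|$, so $\Pi_*\|\theta_M\|^2\le a+|M|/c_1\le Ca$. Let $\mathcal W$ denote the $2$-Wasserstein distance. Lemma~\ref{lem:nested} in the Appendix, applied to $S_*\subset T$, together with (B2), gives
\begin{equation}\label{eq:starT}
\mathcal W^2(\Pi_*,\Pi_T)\le C\Lambda_0|D|,
\end{equation}
and hence $\Pi_T\|\theta_M\|^2\le C(a+\Lambda_0|D|)$. Apply the same lemma to $S\subset T$, and note that $\mathcal W^2(\mu,\Pi_S)\le Ch$ by~\eqref{eq:talagrand}. We obtain
\begin{equation}\label{eq:mustar}
\mathcal W^2(\mu,\Pi_*)\le C(h+a+\Lambda_0|D|).
\end{equation}
The lemma also gives $\log(\zeta_{S_*}/\zeta_T)+\log(\zeta_T/\zeta_S)\le C(a+\Lambda_0|D|)$. Write $\Pi(S)$ for the posterior probability of model~$S$. Since $H(\mu)=h-\log\Pi(S)$,
\begin{equation}\label{eq:Hupper}
H(\mu)+\log\Pi(S_*)\le C(h+a+\Lambda|D|).
\end{equation}

\emph{Moving within the model.} Condition on the coefficients outside~$B_j$. Couple the conditional distributions under $\mu$ and $\Pi_S$ optimally, and move a fraction $t=c_1/(c_1+C_1)$ of the way from the first to the second. Since $C_1t^2=c_1t(1-t)$, the last term in~\eqref{eq:displace} pays for the move. By the chain rule and Lemma~\ref{lem:compare}, applied conditionally, $G_j(\mu)$ is at least $t$ times the mean divergence between the two conditional distributions. Summing over~$j$ and using~\eqref{eq:alz} gives
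\begin{equation}\label{eq:move1}
h\le CG(\mu).
\end{equation}

\emph{Deleting covariates.} Let $D_j=D\cap B_j$, and obtain $\theta'$ from $\theta\sim\mu$ by setting $\theta_{D_j}$ to zero. The penalty falls by $\Lambda|D_j|$. By~\eqref{eq:entropy}, the differential entropy falls by at most $|D_j|+\mu\|\theta_{D_j}\|^2/2$. By (B1), $U$ rises by at most $\|\nabla_{D_j}U\|\,\|\theta_{D_j}\|+C_1\|\theta_{D_j}\|^2/2$. Applying Lemma~\ref{lem:compare} and summing over~$j$,
\[
G(\mu)\ge(\Lambda-1)|D|-C\mu\big(\|\theta_D\|^2+\|\nabla_DU\|^2\big).
\]
Under $\Pi_*$ we have $\theta_D=0$ and $\Pi_*\|\nabla_DU\|^2\le\Lambda_0|D|$, and $\nabla_DU$ is $C_1$-Lipschitz on~$\R^T$. So, by \eqref{eq:mustar} and~\eqref{eq:move1},
\begin{equation}\label{eq:move2}
\Lambda|D|\le C\{G(\mu)+a+\Lambda_0|D|\}.
\end{equation}

\emph{Adding covariates.} Suppose that $|T|\le k$, and let $M_j=M\cap B_j$. Obtain $\theta'$ from $\theta\sim\mu$ by setting $\theta'_{M_j}=-\nabla_{M_j}U(\theta)/(2C_1)+\eta$, where $\eta$ is independent and uniform on $[-1/2,1/2]^{M_j}$. The differential entropy is unchanged, and the penalty rises by $\Lambda|M_j|$. The mean rise in~$U$ and the price of the move add up to at most
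\[
\E\big\{\nabla_{M_j}U(\theta)^T\theta'_{M_j}+C_1\|\theta'_{M_j}\|^2\big\}=-\frac{\mu\|\nabla_{M_j}U\|^2}{4C_1}+\frac{C_1|M_j|}{12}.
\]
Hence $\mu\|\nabla_MU\|^2\le C\{G(\mu)+\Lambda|M|\}$. By \eqref{eq:talagrand} and~\eqref{eq:move1}, the same bound holds for $\Pi_S\|\nabla_MU\|^2$. Lemma~\ref{lem:nested} then gives $\mathcal W^2(\Pi_S,\Pi_T)\le C\{G(\mu)+\Lambda|M|\}$. Since $\theta_M=0$ under~$\Pi_S$, it follows from~\eqref{eq:starT} that
\[
a\le\mathcal W^2(\Pi_*,\Pi_S)\le C\{G(\mu)+\Lambda_0|D|+\Lambda|M|\}.
\]
But $\Lambda|M|\le a/A$. So, if $A$ is large,
\begin{equation}\label{eq:move3}
a\le C\{G(\mu)+\Lambda_0|D|\}.
\end{equation}
If instead $|T|>k$, then $|D|>k/2$, and \eqref{eq:move3} follows from $a\le\|\bar\theta\|^2\le k\Lambda_0$.

For large $A$, \eqref{eq:move1}--\eqref{eq:move3} imply that $h+a+\Lambda|D|\le CG(\mu)$. In view of~\eqref{eq:Hupper} and $a\ge\Lambda|M|$, there is a $c\in(0,1]$, fixed from here on, such that
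\begin{equation}\label{eq:single}
G(\mu)\ge c\{H(\mu)+\log\Pi(S_*)\}^++2c\Lambda|S\triangle S_*|.
\end{equation}

Now let $\mu$ be general. Let $S$ be the random support of $\theta\sim\mu$, let $\mu_S$ be the law of~$\theta$ given~$S$, and let $\Ent$ denote Shannon entropy. Then $H(\mu)=\E H(\mu_S)-\Ent(S)$. The difference $\E H(\mu_SK_j)-H(\mu K_j)$ is the mutual information between $S$ and the updated state. It is at least $\Ent(S\setminus B_j)$, because $K_j$ does not change $S\setminus B_j$. Thus $G_j(\mu)\ge\E G_j(\mu_S)-\Ent(S\cap B_j\,|\,S\setminus B_j)$. By the chain rule, these conditional entropies sum to at most $\Ent(S)$, and by~\eqref{eq:dv},
\[
\Ent(S)\le c\Lambda\,\E|S\triangle S_*|+p\log(1+e^{-c\Lambda}).
\]
Combining these facts with~\eqref{eq:single} gives
\[
G(\mu)\ge c\{H(\mu)+\log\Pi(S_*)\}^++c\Lambda\,\E|S\triangle S_*|-pe^{-c\Lambda}.
\]
Take $A\ge4/c$. Setting $\mu=\Pi$, for which $G=0$, shows that $1-\Pi(S_*)\le pe^{-c\Lambda}\le1/2$, so $-\log\Pi(S_*)\le2pe^{-c\Lambda}$. Therefore $G(\mu)\ge cH(\mu)-3pe^{-c\Lambda}\ge cH(\mu)-e^{-c\Lambda/2}$. By convexity,
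\[
H(\mu P)\le H(\mu)-G(\mu)/N\le(1-c/N)H(\mu)+e^{-c\Lambda/2}/N.
\]
Iterating $N$ times gives the drift condition, with $c/2$ in place of~$c$. For large~$A$, Proposition~\ref{prop:gap}(a) applies to~$P^N$. The bound on $H(\delta_0)$ is~\eqref{eq:Hupper} with $S=\emptyset$.
\end{proof}

\subsection{Large $n$, large $p$}

\begin{theorem}\label{thm:sparse}
For each $\tau>0$ there are positive constants $A_1$, $c$, $C$ and $\rho<1$ with the following property. Let $p\ge n\ge3$ and $\sigma\ge1$. Let the pairs $(X_i,Y_i)$ be iid with $X_i\sim\mathrm N(0,I_p)$ and $Y_i|X_i\sim\mathrm{Bernoulli}(\Phi(X_i^T\beta^*))$, where $\|\beta^*\|\le\tau$. Suppose that
\begin{equation}\label{eq:conditions}
\frac{A_1n}{\Lambda}\le k\le\frac{n}{A_1\log p},\qquad\text{and}\qquad n(\beta_j^*)^2\ge A_1\Lambda\ \text{ whenever }\beta_j^*\ne0.
\end{equation}
Then, with probability at least $1-C/p$, for every partition into blocks and every $m\ge0$,
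\[
\rho_{**}(P^N)\le\rho\qquad\text{and}\qquad\KL\big(P^{mN}(0,\cdot)\,\|\,\Pi\big)\le Cne^{-cm}+1/p.
\]
\end{theorem}

\begin{proof}
Let $S_*$ be the support of~$\beta^*$. Subsection~\ref{app:design} exhibits $c_1$ and $C_1$, depending only on~$\tau$, for which the following is true. Given~$A$, if $A_1$ is large enough, then $|S_*|\le k/2$, and (B1)--(B3) and $\|\bar\theta\|^2\le Cn$ hold with probability at least $1-C/p$. Apply Proposition~\ref{prop:sparse} and iterate the drift condition. The accumulated constant is at most $e^{-c\Lambda}/(1-e^{-c})$. This is at most $1/p$ for large $A_1$, because \eqref{eq:conditions} forces $\Lambda\ge A_1^2\log p$.
\end{proof}

For example, if $n\ge A_1\log p$, one may take $\sigma=1$, $k=\lfloor n/(A_1\log p)\rfloor$, and $w=p^{-a}$ for a large constant~$a$. The nonzero coefficients must then exceed a constant multiple of $\sqrt{\log p/n}$, and there may be a constant multiple of $n/\log p$ of them. By Pinsker's inequality, the chain started at the empty model is within $O(n^{-1/2})$ of the posterior in total variation after $O(\log n)$ sweeps.

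\bigskip
\noindent{\LARGE\bf Appendix}
\appendix

\section{Useful Results}

\subsection{Entropy and conductance}

The Gibbs variational principle states that, for a probability measure~$\mu$ and a $\sigma$-finite measure~$\nu$,
\begin{equation}\label{eq:dv}
\mu g\le\KL(\mu\,\|\,\nu)+\log\nu(e^g).
\end{equation}
Its use in~\eqref{eq:noise} follows the information-theoretic approach to posterior contraction \citep{z06}. Let $\mathsf h$ denote differential entropy. By subadditivity and~\eqref{eq:dv}, if $x$ takes values in $\R^r$, then
\begin{equation}\label{eq:entropy}
\mathsf h(x,x')-\mathsf h(x')\le\mathsf h(x)\le r+\E\|x\|^2/2.
\end{equation}
For densities $q$ and $q'$, the Bretagnolle--Huber inequality \citep[Lemma~2.6]{t09} is
\begin{equation}\label{eq:bh}
\int q\wedge q'\ge\tfrac12e^{-\KL(q\,\|\,q')}.
\end{equation}
If $K$ is reversible and non-negative definite, and $\varphi_*=\inf\{\Pi_AK(A^c):0<\Pi(A)\le1/2\}$, then \citep{ls88}
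\begin{equation}\label{eq:cheeger}
\varphi_*^2/8\le1-\rho_{**}\le2\varphi_*.
\end{equation}

\subsection{Strongly log-concave distributions}

Let $\nu$ have density proportional to $e^{-U}$, where $c_1I\le\nabla^2U\le C_1I$. Each coordinate has variance at most $1/c_1$, and the Talagrand and logarithmic Sobolev inequalities give
\begin{equation}\label{eq:talagrand}
\mathcal W^2(\mu,\nu)\le\frac2{c_1}\KL(\mu\,\|\,\nu)\le\frac1{c_1^2}\,\mu\Big\|\nabla\log\frac{\df\mu}{\df\nu}\Big\|^2.
\end{equation}
If $(x,x')$ is an optimal coupling of $\mu$ and $\nu$, and $\mu_t$ is the law of $(1-t)x+tx'$ for $t\in[0,1]$, then
\begin{equation}\label{eq:displace}
\KL(\mu_t\,\|\,\nu)\le(1-t)\KL(\mu\,\|\,\nu)-\tfrac12c_1t(1-t)\mathcal W^2(\mu,\nu).
\end{equation}
See \citet[Chapters 17, 21 and 22]{v09}. Finally, \citet[Theorem~3.1]{alz24} prove an inequality that, by the chain rule, implies the following. For any partition of the coordinates into blocks~$B_j$,
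\begin{equation}\label{eq:alz}
\sum_j\int\KL\big(\mu(\cdot\,|x_{-B_j})\,\|\,\nu(\cdot\,|x_{-B_j})\big)\,\mu(\df x)\ge\frac{c_1}{C_1}\KL(\mu\,\|\,\nu).
\end{equation}

\subsection{The probit likelihood}

Let $g=-(\log\Phi)''$, so that $\ell_y''(u)=g((2y-1)u)$ in the probit model. The function~$g$ is decreasing, takes values in $(0,1)$, and satisfies $g(0)=2/\pi$ \citep{h15}. Consequently, $|\ell_y'(u)|\le1+|u|$. Direct evaluation gives $g(-1)<0.81$.

\section{Proofs}

\subsection{Proposition~\ref{prop:schemes}}\label{app:schemes}

In each scheme, $\ell_y$ and $\kappa_y$ are smooth on $\R$ and $\R^2$. Their first and second derivatives are bounded on compact sets, uniformly in~$y$. This is immediate for binary responses, and follows from the formulas below in case~(c). Since $\kappa_y$ is non-negative and vanishes on the diagonal, its gradient vanishes there, which gives (A2). The same reasoning gives the upper bound on~$\Io$, and Pinsker's inequality gives the lower bound. By (A1), $F<1/2$ as soon as $\Io-\Imi\ge c(a-u)^2$ for some $c>0$. Also, $F>1/2$ as soon as $\Io-\Imi$ is negative somewhere.

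(a) Let $v(u)=\phi(u)/\{\Phi(u)\Phi(-u)\}$. When $Y\sim p_a$, we have $-\E\ell_Y'(u)=v(u)\{\Phi(a)-\Phi(u)\}$. By~\eqref{eq:ackappa},
\[
\Io(a,u)-\Imi(a,u)=(a-u)^2\{r(a,u)-1/2\},\qquad r(a,u)=v(u)\frac{\Phi(a)-\Phi(u)}{a-u}.
\]
Jensen's inequality and the log-concavity of $\phi$ give $r(a,u)\ge v(u)\sqrt{\phi(u)\phi(a)}$. The function $v\sqrt\phi$ is even, and for $u\in(0,1]$ its logarithmic derivative is
\[
-\frac{3u}2+\int_0^u\{g(x)+g(-x)\}\,\df x\le\Big(-\frac32+\frac2\pi+0.81\Big)u<0.
\]
Hence $r\ge v(b)\phi(b)$ on $[-b,b]^2$ when $b\le1$. Moreover, $v\phi$ decreases strictly on $[0,1]$, from $2/\pi$ to less than $0.44$, and equals $1/2$ at~$b_0$. This settles the case $b<b_0$. If $b>b_0$, take $u\in(b_0,b\wedge1)$, and note that $r(a,u)\to v(u)\phi(u)<1/2$ as $a\to u$.

(b) Here $p_u(y)q_u(z|y)$ is proportional, as a function of~$u$, to $\exp\{(y-1/2)u-zu^2/2\}$, and the mean of $Z$ under $q_u$ is $\tanh(u/2)/(2u)$. Therefore
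\begin{align*}
\Io(a,u)-\Imi(a,u)&=\frac{(a-u)\tanh(a/2)}2-\frac{(a^2-u^2)\tanh(u/2)}{4u}\\
&=(a-u)^2\,\frac{\tanh(u/2)}{2u}\bigg\{\frac{\psi((a-u)/2)}{\cosh(a/2)\,\psi(u/2)}-\frac12\bigg\},
\end{align*}
where $\psi(x)=\sinh(x)/x\ge1$. The first fraction in braces has infimum $b/\sinh b$ over $[-b,b]^2$, approached as $a,u\to b$.

(c) Let $s_u=\alpha+(y-u)^2$. The latent precision has a gamma distribution with shape $(\alpha+1)/2$ and rate $s_u/2$. Up to an additive constant, $\ell_y(u)=\frac{\alpha+1}2\log s_u$, and
\[
\kappa_y(u,a)=\frac{\alpha+1}2\Big(\log\frac{s_u}{s_a}+\frac{s_a}{s_u}-1\Big).
\]
By translation invariance, take $a=0$. Then $\Io-\Imi=\frac{\alpha+1}2\{1-\Psi(u)\}$, where
\[
\Psi(u)=\int\psi_1(y)\psi_2(y-u)\,\df y,\qquad\psi_1(y)=(\alpha+y^2)p_0(y),\qquad\psi_2(y)=\frac1{\alpha+y^2}.
\]
The function $\Psi$ is even, $\Psi(0)=1$, and
\[
\Psi'(u)=\int_0^\infty\psi_1'(y)\{\psi_2(y-u)-\psi_2(y+u)\}\,\df y,\qquad\Psi''(0)=-2\int_0^\infty\psi_1'\psi_2'.
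\]
Since $\psi_1(y)\propto(\alpha+y^2)^{(1-\alpha)/2}$, both $\Psi''(0)$ and $\Psi'(u)$ for $u>0$ have the sign of $1-\alpha$. So $1-\Psi(u)\ge cu^2$ on bounded sets if $\alpha>1$, and $\Psi(u)>1$ for $u\ne0$ if $\alpha<1$. \qed

\subsection{Proposition~\ref{prop:dim}}\label{app:dim}

Let $Q=\int\exp(t\xi^T\Delta-\|\Delta\|^2/t)\,\omega(\df f)$, so that $d_t=\E\log Q-\log z_1$. In cases (a) and (b), let $\xi_0$ be the projection of $\xi$ onto the subspace. Then $t\xi^T\Delta-\|\Delta\|^2/(2t)\le t^3\|\xi_0\|^2/2$, and so
\[
d_t\le t^3r/2+\log(z_{2t}/z_1).
\]

(a) Identify the subspace with $\R^r$, and partition it into the unit cubes~$A_j$ of the integer lattice. If $f^*\in A_j$, then $z_1\ge e^{-r}\omega(A_j)$. Hence
\[
\int\frac{z_{2t}}{z_1}\,\omega(\df f^*)\le e^r\int\sum_j\sup_{x\in A_j}e^{-\|f-x\|^2/(2t)}\,\omega(\df f)\le e^r\big(3+\sqrt{2\pi t}\big)^r,
\]
because the sum factors over coordinates. Apply Jensen's inequality.

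(b) We have $z_1\ge e^{-D}\omega(B(\sqrt D))$. Splitting $z_{2t}$ over the shells between the radii $2^j\sqrt D$ gives
\[
\frac{z_{2t}}{z_1}\le e^D\Big\{1+\sum_{j\ge0}2^{(j+1)D}e^{-4^jD/(2t)}\Big\}\le e^D\Big\{1+\sum_{j\ge0}2^{j+1}e^{-4^j/(2t)}\Big\}^D.
\]

(c) Here $z_1\ge e^{-2D}$. Discard the null sets of the partition, and choose $x_j\in A_j-f^*$. On $A_j$ we have $\|\Delta-x_j\|^2\le D$ and $\|\Delta\|^2\ge\|x_j\|^2/2-D$. Thus
\[
Q\le e^{D/t}\sum_j\omega(A_j)\,e^{t\xi^Tx_j-\|x_j\|^2/(2t)}\,Q_j,
\]
where $Q_j$ is the mean of $e^{t\xi^T(\Delta-x_j)}$ under $\omega(\cdot\,|A_j)$, and $\E Q_j\le e^{t^2D/2}$. Let $\eta=1/(2t^3)$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\big(e^{\eta t\xi^Tx_j}Q_j^\eta\big)\le\exp\big(\eta^2t^2\|x_j\|^2+\eta t^2D/2\big),
\]
and $\eta^2t^2=\eta/(2t)$. Since $x\mapsto x^\eta$ is subadditive,
\[
\E\log Q\le\eta^{-1}\log\E Q^\eta\le D/t+t^2D/2+\eta^{-1}\log\sum_j\omega(A_j)^\eta\le C_tD.\eqno\qed
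\]

\subsection{The noise terms in Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:noise}
In the notation of the proof of Theorem~\ref{thm:main}, there is a $t_0\ge2$, depending only on the scheme and on~$J$, such that $\E R\le C(1+d)$ whenever $t\ge t_0$.
\end{lemma}

\begin{proof}
We adapt the symmetrization and contraction arguments of \citet{lt91}. By (A1) and (A2), each $N_j$ has the form $\sum_i\{\psi_i(Y_i,f_i)-\E\psi_i(Y_i,f_i)\}$, where $\psi_i(y,\cdot)$ vanishes at~$f_i^*$ and is Lipschitz with a constant~$C_2$ that depends only on $C_0$ and~$J$. Let $Y'$ be an independent copy of~$Y$, and let $\chi_i=\{\psi_i(Y_i,\cdot)-\psi_i(Y_i',\cdot)\}/\delta$. The $\chi_i$ are independent and symmetric, and $\log\omega_t(e^g)$ is convex in~$g$. So, with independent uniform signs~$\varepsilon_i$,
\[
\E W_j\le\E\log\omega_t\Big(\exp\sum_i\varepsilon_i\chi_i(f_i)\Big).
\]
For any finite measure~$\nu$, averaging over a single sign gives
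\[
\E\log\nu\big(e^{\varepsilon_i\chi_i(f_i)}\big)=\frac12\log\iint\cosh\{\chi_i(f_i)-\chi_i(f_i')\}\,\nu(\df f)\,\nu(\df f').
\]
This does not decrease when $\chi_i(f_i)$ is replaced by $s\Delta_i$, where $s=2C_2/\delta$. Replacing the $\chi_i$ one at a time gives $\E W_j\le\E\log\omega_t(e^{s\varepsilon^T\Delta})$. The right side is even and convex in~$s$, and hence non-decreasing for $s\ge0$. Writing $\xi_i=\varepsilon_i|\xi_i|$ and using Jensen's inequality, we find that, if $t\sqrt{2/\pi}\ge2C_2/\delta$,
\[
\E W_j\le\E\log\omega_t\big(e^{t\xi^T\Delta}\big)\le d.
\]
Next, $\omega_1N_j$ is a sum of independent centered variables. By~\eqref{eq:omega1}, its variance is at most $C_2^2\,\omega_1\|\Delta\|^2\le2C_2^2d$. By \eqref{eq:dv} and~\eqref{eq:omega1}, $W_j\ge\omega_1N_j/\delta-d$. Therefore $\E|\omega_1N_j|$, $\E W_j^-$ and $\E W_j^+=\E W_j+\E W_j^-$ are all at most $C(1+d)$.
\end{proof}

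\subsection{Nested models}

\begin{lemma}\label{lem:nested}
Assume (B1). Let $S\subset T$ with $|T|\le2k$, and let $E=T\setminus S$. With $C$ depending only on $c_1$ and $C_1$,
\begin{gather*}
\mathcal W^2(\Pi_S,\Pi_T)\le C\min\big\{|E|+\Pi_S\|\nabla_EU\|^2,\ \Pi_T\|\theta_E\|^2\big\},\\
-C|E|\le\log(\zeta_T/\zeta_S)\le C\,\Pi_T\|\theta_E\|^2.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\nu=\Pi_S\otimes\mbox{N}(0,I_E)$, so that $\mathcal W^2(\nu,\Pi_S)\le|E|$. Up to a constant, $\log(\df\nu/\df\Pi_T)$ equals $U(\theta_S,\theta_E)-U(\theta_S,0)-\|\theta_E\|^2/2$. Its gradient has norm at most $(C_1+1)\|\theta_E\|+\|\nabla_EU(\theta_S,0)\|$, and \eqref{eq:talagrand} gives the first bound on~$\mathcal W$. Similarly, the log density of $\Pi_T(\df\theta_S|\theta_E)$ with respect to $\Pi_S$ has gradient of norm at most $C_1\|\theta_E\|$. By~\eqref{eq:talagrand}, these two laws are within distance $C_1\|\theta_E\|/c_1$. Averaging over~$\theta_E$ gives the second bound.

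For the normalizing constants, integrate the inequality $U(\theta)\le U(\theta_S,0)+\nabla_EU(\theta_S,0)^T\theta_E+C_1\|\theta_E\|^2/2$, after exponentiating, to get $\zeta_T\ge(2\pi/C_1)^{|E|/2}\zeta_S$. Now let $\theta\sim\Pi_T$. Then $\log\zeta_T=\mathsf h(\theta_T)-\E U(\theta)$, while $\log\zeta_S\ge\mathsf h(\theta_S)-\E U(\theta_S,0)$ by~\eqref{eq:dv}. By \eqref{eq:entropy} and (B1),
\[
\log(\zeta_T/\zeta_S)\le|E|+\tfrac12(1+C_1)\E\|\theta_E\|^2-\E\{\nabla_EU(\theta)^T\theta_E\}.
\]
Integration by parts shows that the last expectation equals~$|E|$.
\end{proof}

\subsection{Conditions (B1)--(B3) for Gaussian designs}\label{app:design}

Here $c$ and $C$ depend only on~$\tau$, and $A_1$ is large. Let $s=|S_*|$ and $\theta^*=\sqrt n\,\beta^*$. By~\eqref{eq:conditions}, $\Lambda\ge A_1^2\log p$, $n\ge A_1k\log p$, and $s\le\tau^2n/(A_1\Lambda)\le k/2$.

\emph{Condition (B1).} As in \citet{qh19} and \citet{crz26}, the curvature comes from misclassified observations. Let $x_i=(2Y_i-1)X_i$. For $\theta,v\in\R^S$ with $\|v\|=1$,
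\[
v^T\nabla^2U(\theta)v\ge\frac2{\pi n}\sum_i1\{x_i^T\theta\le0\}(x_i^Tv)^2.
\]
Let $\epsilon=\E\Phi(-\tau|\xi_1|)>0$. Then $\mathbb P(x_1^T\theta\le0)\ge\epsilon$ and $\mathbb P(|x_1^Tv|\le\epsilon/2)\le\epsilon/2$. So the set $\{x:x^T\theta\le0,\ |x^Tv|>\epsilon/2\}$ has probability at least $\epsilon/2$. For a fixed $S$ of size $2k$, these sets are formed from three half-spaces in~$\R^{2k}$, and their shatter coefficient is at most $(n+1)^{6k+3}$. By the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{dgl96}, each contains at least $\epsilon n/4$ of the~$x_i$, except with probability $8(n+1)^{6k+3}e^{-n\epsilon^2/512}$. Also, $X_S^TX_S\le9nI$ except with probability $e^{-n/2}$. Take a union bound over the at most $p^{2k}$ sets~$S$. Since $g<1$, (B1) holds with $c_1=\epsilon^3/(8\pi)$ and $C_1=10$, except with probability $Ce^{-cn}\le C/p$.

\emph{Condition (B3).} We may assume that $s\ge1$. For a unit vector $v\in\R^{S_*}$, the variables $\ell_{Y_i}'(X_i^T\beta^*)X_i^Tv$ are iid, centered and sub-exponential, with constants depending only on~$\tau$. The prior contributes at most $\tau$ to the norm of $\nabla_{S_*}U(\theta^*)$. Since $s+\log p\le n$, Bernstein's inequality and a $1/2$-net of the sphere give $\|\nabla_{S_*}U(\theta^*)\|^2\le C(s+\log p)$, except with probability $1/p$. By (B1) and integration by parts,
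\[
c_1\Pi_*\|\theta-\theta^*\|^2\le s-\nabla U(\theta^*)^T(\bar\theta-\theta^*).
\]
Hence $\|\bar\theta-\theta^*\|^2\le\Pi_*\|\theta-\theta^*\|^2\le C(s+\log p)$. In particular, $\|\bar\theta\|^2\le\Pi_*\|\theta\|^2\le Cn\le Ck\Lambda/A_1$.

Write $\bar\theta=a\theta^*+\theta^\perp$, with $\theta^\perp$ orthogonal to~$\theta^*$. Since $\|\theta^*\|^2\ge sA_1\Lambda$, we have $|a-1|\le1/4$. The law of the data is invariant under orthogonal maps of $\R^{S_*}$ that fix~$\theta^*$, and $\bar\theta$ is equivariant under them. So $\theta^\perp$ is spherically symmetric in a space of dimension $s-1$. By the tail bound for a coordinate of a uniform point on a sphere, except with probability $1/p$,
\[
\max_j(\theta_j^\perp)^2\le C(s+\log p)\min(1,s^{-1}\log p)\le C\log p.
\]
Thus $\bar\theta_j^2\ge(\theta_j^*)^2/4\ge A_1\Lambda/4$ for all $j\in S_*$.

\emph{Condition (B2).} For $j\notin S_*$ and $\theta\in\R^{S_*}$, we have $\partial_jU(\theta)=n^{-1/2}\sum_i\ell_{Y_i}'(X_i^T\theta/\sqrt n)X_{ij}$. The $j$th column of~$X$ is independent of $(X_{S_*},Y)$. Given $(X_{S_*},Y)$, the quantity $Q_j=\Pi_*\{(\partial_jU)^2\}$ is therefore a non-negative quadratic form in a standard normal vector. Its trace is at most $r=2+2n^{-2}\Pi_*\|X\theta\|^2$, and $r\le C$ on the events above. By Jensen's inequality, $\E e^{Q_j/(4r)}\le\E e^{\xi_1^2/4}=\sqrt2$. Hence $\max_{j\notin S_*}Q_j\le8r\log p$, except with probability $\sqrt2/p$, and $8r\log p\le C\Lambda/A_1^2$ on those events. Taking $A_1$ large in terms of $A$ and~$\tau$ completes the verification. \qed

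\end{document}
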